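# Finding Exactly Optimal Recourse Paths with Markov Arclengths Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A traveler in a directed network sees the current lengths of the arcs leaving the present node, and wants to reach a sink at minimum expected total length. We study this problem when the arclengths are independent Markov chains. We show that no algorithm can find an exactly optimal first arc. This holds even if every arc has at most two positive rational lengths, starts in steady state, and is redrawn by a fair coin at each step with an arc-dependent probability as close to 1 as we please. If two arcs may start in a known state, there is a single network on which no optimal strategy is computable. We also settle the variant, left open by Provan, in which a chain runs only while the traveler waits at its tail and restarts at every visit. With positive lengths and waiting cost, that variant is polynomially solvable for two-state chains and EXPTIME-complete for three-state chains.

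**Keywords:** stochastic network; shortest path; recourse; Markov chain; undecidability

## 1 Introduction

The *shortest path with recourse (SPR) problem* is posed on a directed network $G$ with source $s$, sink $t$, and random arclengths. On reaching a node, the traveler observes the arcs that leave it and picks one. A *strategy* makes this choice as a function of everything observed so far, and it is *optimal* if it minimizes the expected length traveled. Throughout, all data are rational, all lengths are positive, and $t$ can be reached from every node.

The two classical versions make opposite assumptions about a node that is visited twice. With *reset* its arcs are drawn afresh, and with *no reset* they never change. Congestion and link failures lie in between, since they last for a while and then clear. Provan [15] describes two ways to model this by independent Markov chains. We use a very restricted case of the first and the general case of the second.

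**Persistent model:** Each arc $e$ has a *low* length, a *high* length, and a *persistence* $\lambda_e\in[0,1]$. The arc is *deterministic* if the two lengths agree. After each traversal, or *step*, every arc independently keeps its state with probability $\lambda_e$ and is otherwise redrawn by a fair coin. Unless we say otherwise, the initial states are independent fair coins, which is the steady state.

**Waiting model:** Each arc has a finite Markov chain whose states carry distinct lengths. At every arrival at a node, the chains of its outgoing arcs restart independently from given initial distributions. The traveler may depart, or may pay $D>0$ to let each of these chains make one transition, as often as desired.

Three facts about the persistent model will be needed.

- Given the traveler's history, the arcs remain independent. An arc last seen $T$ steps ago is in the same state now with probability $(1+\lambda_e^T)/2$. Thus $\lambda_e=0$ is reset and $\lambda_e=1$ is no reset.

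- An optimal strategy exists. The strategies form a compact product of finite sets. The expected length is a supremum of continuous finite-horizon costs, so it attains its minimum.

- The optimal value $v$ can be approximated to any accuracy, also when the first arc is prescribed. Let $l$ be the smallest length, and let $C$ be the largest length times the number of nodes. The least expected length $v_h$ of the first $h$ steps is computable, and $v_h\le v\le C$. A strategy attaining $v_h$ is still traveling after $h$ steps with probability at most $C/(hl)$, and it can then finish along a simple path. Hence $v\le v_h+C^2/(hl)$.

The reset version was studied by Cheung [3] and Provan [15], and the no-reset version by Polychronopoulos and Tsitsiklis [14]. Fried, Shimony, Benbassat and Wenner [6] proved the latter PSPACE-complete for arcs that are either usable or blocked. Orda, Rom and Sidi [12] gave intractability and approximation results for routing with Markov link delays. Provan showed that the Markov models in which the chains advance with each traversal are NP-hard, by making the chains so slow that they imitate no reset, and he grouped them with the no-reset problems. Psaraftis and Tsitsiklis [16] solved a waiting problem on acyclic networks with one chain per *node*. Provan adapted it to networks with cycles, and ended his paper by asking about one chain per *arc*. That is our waiting model.

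Two other lines of work are related. General partially observed decision processes are undecidable [10], but those reductions use a large hidden chain that the controller steers. The hardness results for independent processes in [9, 13] also let the controller steer the components. Our traveler has no influence on how any arc evolves.

In Sections 2–4 we show that exact optimization in the persistent model is undecidable, and so is harder than both of the classical versions it connects. Slow chains are not needed: the result holds with all persistences below any given $\delta>0$. The proof stores a counter in the time elapsed between visits, and lets observations that fade at different rates do the arithmetic. The counter encoding comes from Minsky [11] and Conway [5], and the use of unequal rates resembles the skewed clocks of hybrid automata [1]. Random shortcuts to $t$ were used to guide a traveler in [6]. The difficulty here is that the network has no rules to enforce a simulation, so every correct move must be strictly the cheapest. In Sections 5 and 6 we answer Provan's question on the waiting model. Table 1 gives the resulting picture.

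| model | restriction | exact optimization |
|---|---|---|
| persistent | all $\lambda_e=0$ | polynomial (Section 5; compare [15]) |
| persistent | all $\lambda_e\le\delta$, any fixed $\delta>0$ | undecidable (Theorem 1) |
| no reset | usable or blocked arcs | PSPACE-complete [6] |
| waiting | two states per arc | polynomial (Theorem 3) |
| waiting | three or more states per arc | EXPTIME-complete (Theorem 4) |

Table 1: Complexity of SPR with independent arcs

## 2 Reducing a class of SPR problems to the choice of a walk

Call a network in the persistent model *standard* if every node $i\ne t$ has exactly one random outgoing arc, of persistence $\lambda_i\le 1/100$, and is of one of two kinds. Arcs that do not enter $t$ are called *onward*.

**Ordinary node:** The random arc is $(i,t)$, with lengths 3 and 20. There is at least one onward arc. An onward arc to an ordinary node $j$ has length $3+c_{ij}$, where $|c_{ij}|\le 1/100$. An onward arc to a gate has length 1.

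**Gate:** The arc $(i,t)$ has length 9. There is one onward arc. It leads to an ordinary node and is random, with lengths 1 and 20.

The source is ordinary, and we put $c_{ij}=0$ for arcs into or out of gates. An ordinary node with $\lambda_i=0$ is *plain*.

An ordinary node is *passable* when its random arc is high, and a gate is passable when its random arc is low. A *walk* is an infinite sequence $\omega=(i_0,i_1,\ldots)$ that starts at $s$ and uses onward arcs. To *follow* $\omega$ is to move from $i_k$ to $i_{k+1}$ if $i_k$ is passable, and to $t$ otherwise.

The *age* at step $k$ is the number $T_k$ of steps since $\omega$ last visited $i_k$. Put $z_k=\lambda_{i_k}^{T_k}$, with $z_k=0$ at a first visit, and let

$$g_k=\frac{1+z_k}{2},\qquad S_k=\prod_{j<k}g_j .$$

Thus $S_k$ is the probability that a traveler following $\omega$ gets as far as step $k$. We will often use

$$\tfrac12\le g_k\le\tfrac23,\qquad \sum_{j\ge k}S_j\le 3S_k. \tag{1}$$

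Let $\sigma_k=3$ if $i_k$ is ordinary and $\sigma_k=-1$ if it is a gate, and define

$$u(\omega)=\sum_{k\ge0}S_k\left(\sigma_kz_k+g_kc_{i_ki_{k+1}}\right). \tag{2}$$

**Lemma 1** *In a standard network, following $\omega$ has expected length $6+u(\omega)$. A strategy is optimal if and only if, with probability 1, it follows a walk that minimizes $u$.*

**Proof** Suppose that after any history the traveler arrives at $i$ and follows some sequence of onward arcs, beginning with $(i,j)$. The node is passable with probability $g=(1+z)/2$ for some $|z|\le1/100$. Write the expected remaining length as $6+u$ at an ordinary node and $8+u$ at a gate. Let $u'$ be the corresponding quantity on arrival at $j$. For the two kinds of node we get, respectively,

$$6+u=3(1-g)+g(9+c_{ij}+u'),\qquad 8+u=9(1-g)+g(7+u').$$

These read $u=3z+g(c_{ij}+u')$ and $u=-z+gu'$. Iteration gives (2). It also gives $|u|<1/10$ after every history.

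Now compare the rule "go on if and only if the node is passable" with its alternative.

| node | remaining cost under the rule | remaining cost otherwise |
|---|---|---|
| ordinary, not passable | $3$ | at least $4$ |
| ordinary, passable | less than $10$ | $20$ |
| gate, not passable | $9$ | at least $20$ |
| gate, passable | less than $8$ | $9$ |

The first row uses the fact that every arc into $t$ has length at least 3. So a strategy that breaks the rule with positive probability can be strictly improved. A strategy that obeys the rule sees only one possible sequence of observations as long as it keeps going, and therefore follows a walk. □

We call a minimizer of $u$ an *optimal walk*. By (2), returning to an ordinary node carries a penalty and returning to a gate carries a bonus. Both fade geometrically with age, and plain nodes carry neither.

## 3 A network whose optimal walk runs a counter machine

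A *program* consists of a finite set $Q$ of states, an initial state $q_1$, a successor function $\nu:Q\times\mathbb Z_6\to Q$, and multipliers

$$\rho_q\in\{7,\ 14,\ 21,\ 7/2,\ 7/3\},\qquad q\in Q.$$

Its *run* on input $N$ is given by $N_1=N$ and

$$N_{n+1}=\rho_{q_n}N_n,\qquad q_{n+1}=\nu(q_n,\ N_{n+1}\bmod 6).$$

A program can simulate any two-counter machine by storing the counters as the exponents of 2 and 3. The multipliers increment a counter, decrement it, or leave both alone. The residue modulo 6 shows which counters are zero. Only nonzero counters are decremented, so on input $2^x$ all the $N_n$ are integers. A halting state is its own successor and multiplies by 7.

By Minsky's theorem [11, Chapter 14], for each partial recursive function $f$ there is a two-counter machine that, started from $(2^y,0)$, halts exactly when $f(y)$ is defined, and then holds $(2^{f(y)},0)$. Take $f(y)$ to be the output of the $y$th Turing machine on input $y$, provided this is 0 or 1. The sets $f^{-1}(0)$ and $f^{-1}(1)$ are $\Sigma_1$-complete. They are also *recursively inseparable*: no decidable set contains one and avoids the other. We therefore obtain one fixed program with disjoint sets $H_0,H_1\subseteq Q\setminus\{q_1\}$ of halting states, such that no run meets both, and such that the sets

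$$X_j=\{x:\text{the run on }2^x\text{ meets }H_j\},\qquad j=0,1,$$

are $\Sigma_1$-complete and recursively inseparable.

Write $q\to q'$ if $q'=\nu(q,r)$ for some $r$. By recording the number of transitions modulo 4 in the state, we may assume that states are *even* or *odd*, that $q_1$ is odd, that transitions change parity, and that $q\to q'$ and $q'\to q$ never both hold. Add an even state $q_0$ with $\rho_{q_0}=7$, the single transition $q_0\to q_1$, and no incoming transition. Put

$$a_q=42\left(1+\frac1{\rho_q}\right)\in\{44,45,48,54,60\}.$$

The idea is as follows. The traveler moves in rounds, and chooses the time $d$ between the starts of two rounds. If the preceding gap was $d'$, the new round yields a bonus of order $K^{-42(d+d')}$ and a penalty of order $K^{-a_qd}$, where $K$ is large. The bonus overtakes the penalty at about $d=\rho_qd'$, and further delay only shrinks it. So the best gap is the next value of the counter.

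We now build a standard network $G(N)$. Nodes are plain, and onward arcs have $c_{ij}=0$, except where stated.

**Corridors:** There is a corridor $[q,q']$ for each ordered pair of distinct states that have the same parity or satisfy $q\to q'$. It consists of two ordinary nodes of persistence $K^{-a_q}$, joined by an arc in each direction. These two arcs have $c=-2\varepsilon$. Arcs entering a corridor from outside have $c=\varepsilon$.

**Paths:** Each state $q$ has two directed paths $\mathrm{In}(q)$ and $\mathrm{Out}(q)$ of $L$ nodes each. The path $\mathrm{In}(q)$ crosses every corridor $[q,\cdot]$, and $\mathrm{Out}(q)$ crosses every corridor $[\cdot,q]$. The two paths that use a corridor cross it in opposite directions, and the paths share no other nodes. Each path begins and ends with at least three plain nodes, and has at least three between successive corridors. Fix $L$ large enough to allow this, and set

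$$W=2L+2,\qquad \Lambda=100W,\qquad \kappa=2^{-W}.$$

Let $K\ge100/\kappa$ be an integer, and let $\varepsilon=K^{-120}/8$.

**Gates:** There is one gate for each parity, of persistence $K^{-42}$. The last node of $\mathrm{In}(q)$ leads to the gate of the parity of $q$. The gate leads to a *hub*, which has an arc to the first node of $\mathrm{Out}(q')$ for every $q'$ of that parity.

**Delay cycles:** Each $q\ne q_0$ has a directed cycle with nodes $y_j$, $j\in\mathbb Z_{6\Lambda}$, and arcs $(y_j,y_{j+1})$. The last node of $\mathrm{Out}(q)$ leads to $y_W$. For each $r\in\mathbb Z_6$ there is an arc from $y_{r\Lambda-1}$ to the first node of $\mathrm{In}(\nu(q,r))$.

**Input:** The source is the first node of $\mathrm{In}(q_0)$. A path of $\Lambda N-W$ further nodes leads from $\mathrm{Out}(q_0)$ to $\mathrm{In}(q_1)$.

Only this last path depends on $N$. In particular $K$ does not.

The network lets the traveler switch paths at a corridor or a hub. The next two lemmas show that this never pays. A *passage* of a walk is a maximal block of consecutive visits to the nodes of one corridor. A walk is *straight* if all its passages have exactly two visits.

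**Lemma 2** *Every optimal walk in $G(N)$ is straight.*

**Proof** Consider a passage beginning at step $k$. Charge it with the terms of (2) for its own steps, and with the term $S_k\varepsilon$ from its entering arc. Divide the charge by $S_k$.

- With one visit, the result is $\varepsilon+3z_k\ge\varepsilon$.
- With two visits, it is
$$\varepsilon+3z_k-2\varepsilon g_k+3g_kz_{k+1}=(3-\varepsilon)z_k+3g_kz_{k+1}\ \ge\ 0. \tag{3}$$
- With three or more visits, possibly infinitely many, the third has age 2. By (1) the result is at least $\frac34K^{-120}-4\varepsilon\ge\varepsilon$.

All remaining nonzero terms of (2) come from gates. A return to a gate takes at least four steps, so $z\le K^{-168}$ there.

Suppose the first passage that does not have two visits begins at step $k$. The total from that passage on is at least $S_k(\varepsilon-3K^{-168})$. Continue straight from step $k$ instead. Then every return to a corridor node also takes at least four steps. By (1) and (3), the new total is at most $9K^{-168}S_k$, which is smaller. □

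By (3), a straight walk has

$$u(\omega)=\sum_k S_k\sigma'_kz_k, \tag{4}$$

where $2\le\sigma'_k\le3$ at corridor nodes, $\sigma'_k=-1$ at gates, and the other terms vanish. Such a walk consists of *rounds* $0,1,2,\ldots$ separated by plain nodes. A round has $W$ nodes: those of some $\mathrm{In}(q)$, a gate, a hub, and those of some $\mathrm{Out}(q')$. There are finitely many rounds if the walk stays forever on a delay cycle.

Let round $n$ begin at step $\tau_n$. By construction the gap $d_n=\tau_n-\tau_{n-1}$ is a positive multiple of $\Lambda$. Call a straight walk *matched* if $q=q'$ in every round.

**Lemma 3** *Every optimal walk in $G(N)$ is matched.*

**Proof** In a straight walk, a node last visited in an earlier round has age greater than $99W$, and so has $z\le K^{-100W}$. This covers all returns to gates. It also covers all returns made during a round with $q=q'$, because there is no corridor $[q,q]$.

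Suppose the first round with $q\ne q'$ begins at step $k$. The two states have the same parity, so the corridor $[q,q']$ exists, and the round crosses it twice. By (1) and (4), the total from step $k$ on is at least

$$S_k\left(\kappa K^{-60W}-3K^{-100W}\right).$$

A matched continuation from step $k$ has total at most $9K^{-100W}S_k$, which is smaller. □

A matched walk is determined by its gaps. The first is $d_1=\Lambda N$, and the others are arbitrary positive multiples of $\Lambda$. The states of its rounds are $p_0=q_0$, $p_1=q_1$, and

$$p_{n+1}=\nu(p_n,\ (d_{n+1}/\Lambda)\bmod 6).$$

Fix a matched walk and a round $n\ge2$, and abbreviate $\rho=\rho_{p_{n-1}}$ and $a=a_{p_{n-1}}$. The round contributes three kinds of terms to (4).

- Its gate was last visited in round $n-2$. Its value of $z$ is
$$B_n=K^{-42(d_n+d_{n-1})}.$$
- The corridor $[p_{n-1},p_n]$ was crossed before the gate in round $n-1$, and is crossed after the gate in round $n$. Its two nodes have ages $d_n+o_n$ and $d_n+o_n+2$, for some $1\le o_n\le W$. The larger value of $z$ is
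$$P_n=K^{-a(d_n+o_n)}.$$
- No other corridor of round $n$ was crossed in round $n-1$, since $[p_n,p_{n-1}]$ does not exist. The nodes of these corridors have $z\le K^{-44(d_n+d_{n-1}-W)}\le B_n/K$.

Write the total of round $n$ as $S_{\tau_n}\Gamma_n$. From (1),

$$\kappa P_n-B_n\ \le\ \Gamma_n\ \le\ 9\max\{P_n,\,B_n/K\}-\kappa B_n. \tag{5}$$

The number

$$\log_K\frac{B_n}{P_n}=\frac{42}{\rho}\bigl(d_n-\rho d_{n-1}+(\rho+1)o_n\bigr)$$

is an integer, and $\rho+1\le22$. Therefore

$$d_n\ge\rho d_{n-1}\quad\Longrightarrow\quad P_n\le B_n/K, \tag{6}$$

$$d_n<\rho d_{n-1}-22W\quad\Longrightarrow\quad P_n\ge KB_n. \tag{7}$$

We must still exclude the possibility that a penalty paid now is recovered through larger bonuses later.

**Lemma 4** *For a matched walk with a round $n\ge2$, the total of (4) from round $n$ on is at least $S_{\tau_n}(\kappa P_n/2-B_n)$.*

**Proof** For $m\ge2$ put $E_m=\kappa P_m/2-B_m$. If $E_m<0$, then $P_m<KB_m$. By (7), together with $\rho\ge7/3$ and $d_{m-1}\ge100W$, this forces $d_m\ge2d_{m-1}$. Hence in all cases

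$$E_m\ge-K^{-126d_{m-1}}.$$

On the other hand $P_m\ge K^{-61d_m}$, so $\kappa P_m/2\ge K^{-126d_m}$.

By (5), $\Gamma_m\ge E_m+\kappa P_m/2$. Since $S_{\tau_{m+1}}\le S_{\tau_m}$, the two bounds above give

$$S_{\tau_m}\kappa P_m/2+S_{\tau_{m+1}}E_{m+1}\ge0$$

whenever round $m+1$ exists. Sum over the rounds $m\ge n$; the series converge absolutely. What remains is at least $S_{\tau_n}E_n$. □

**Lemma 5** *For $N=2^x$, the network $G(N)$ has a unique optimal walk. It is the matched walk with $d_n=\Lambda N_n$ and $p_n=q_n$ for all $n\ge1$.*

**Proof** Call this walk $\omega^*$, and mark its quantities with a star. By (5) and (6), $\Gamma_n^*\le-\kappa B_n^*/2$ for every $n\ge2$. So its total from round $n$ on is at most

$$-S^*_{\tau^*_n}\,\kappa B_n^*/2<0. \tag{8}$$

An optimal walk exists, and it is matched by Lemma 3. Let $\omega\ne\omega^*$ be matched, and let $n\ge2$ be the first index at which $d_n$ differs from $d_n^*$ or is undefined. The two walks have the same total over rounds $0,\ldots,n-1$. There are three cases.

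- If $\omega$ has no round $n$, its remaining total is 0.
- If $d_n<d_n^*$, then $d_n\le\rho d_{n-1}-\Lambda$. By (7) and Lemma 4, the remaining total is positive.
- If $d_n>d_n^*$, then $B_n\le B_n^*/K$. Also $S_{\tau_n}\le S^*_{\tau_n^*}$, because $\omega$ spends longer on the delay cycle. By Lemma 4, the remaining total is at least $-S^*_{\tau^*_n}B_n^*/K$.

In each case the remaining total exceeds (8). □

## 4 Undecidability in the persistent model

For $j=0,1$, form $G^j(N)$ from $G(N)$ by deleting every arc from a delay cycle to a path $\mathrm{In}(q)$ with $q\in H_{1-j}$. This network is again standard. Its walks are the walks of $G(N)$ that avoid the deleted arcs, with unchanged values of $u$, and its optimum is attained. Lemma 5 therefore gives the following.

(∗) *The optimal value of $G^j(2^x)$ equals that of $G(2^x)$ if $x\notin X_{1-j}$, and is strictly larger if $x\in X_{1-j}$.*

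**Theorem 1** *Fix $\delta>0$. Consider instances of the persistent model that start in steady state, have all lengths in $[1,20]$ and all persistences at most $\delta$, and have exactly two arcs out of the source, both deterministic.*

*(a) No algorithm returns the first arc of an optimal strategy for every such instance.*

*(b) Deciding whether a specified arc is the first arc of some optimal strategy is $\Pi_1$-complete, that is, equivalent to the complement of the halting problem.*

**Proof** Take $K\ge1/\delta$. Given $x$, take copies of $G^0(2^x)$ and $G^1(2^x)$ that share only $t$. Add a new source with arcs $e_0$ and $e_1$, of length 1, to their sources.

By (∗), if $x\in X_j$ then $e_j$ is the only optimal first arc. An algorithm as in (a) would therefore separate $X_0$ from $X_1$ by a decidable set, which is impossible.

Also by (∗), $e_0$ is optimal if and only if $x\notin X_1$. This gives the hardness in (b). For membership, the best value obtainable with each first arc can be approximated to any accuracy, as noted in Section 1. So if an arc is not optimal, this is eventually detected. □

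The instances in this proof differ only in the number of nodes on two paths. Each node has at most one random outgoing arc, so the undecidability carries over to the node-independent Markov model of [15]. Forming the product chain extends it to the model with one chain for the whole network.

Theorem 1 leaves open the possibility that each individual network has its own computable optimal strategy. This fails as well, once the network is allowed to choose the input at random.

**Theorem 2** *For each $\delta>0$ there is an instance of the persistent model, with all persistences at most $\delta$, in which no optimal strategy is a computable function of the history. In this instance two specified arcs are known to start low, and the others start in steady state.*

**Proof** Take $K\ge1/\delta$. Suppose that the arc of the even gate of $G(1)$ is low at time 0, and that the traveler enters $G(1)$ at the first node of $\mathrm{In}(q_1)$ at time $\Lambda N-L$, where $N=2^x$. The gate then behaves exactly as if it had been passed in a round 0 that began at time $-L$, with $d_1=\Lambda N$. The corridors of round 0 have not been crossed, which only replaces some values of $z$ by 0. Lemmas 2–5 used no positive lower bound on those values. So Lemma 5 and (∗) hold for this way of entering, with input $N$.

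Now take copies of $G^0(1)$ and $G^1(1)$ that share only $t$, with both even gates initially low. Add nodes $r$ and $r'$ and the following arcs.

- A deterministic path of $\Lambda-L-2$ arcs leads from a new source to $r$.
- A deterministic cycle of $\Lambda$ arcs, of total length 20, passes through $r$.
- The arc $(r,r')$ has persistence 0 and lengths 1 and 100.
- Arcs $e_0$ and $e_1$, of length 1, lead from $r'$ to the first nodes of the two copies of $\mathrm{In}(q_1)$.

If $(r,r')$ is low, taking it costs less than 9 in total, which is less than one lap. If it is high, taking it costs more than 100, whereas circling until it is low costs less than 49 in expectation. So every optimal strategy leaves $r$ at the first low observation.

Thus, with probability $2^{-N}>0$, the traveler makes $N-1$ laps and enters a copy at time $\Lambda N-L$. The history at $r'$ is then computable from $N$. If $N=2^x$ with $x\in X_j$, an optimal strategy must choose $e_j$ after this history. A computable optimal strategy would therefore separate $X_0$ from $X_1$. □

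## 5 A polynomial algorithm for the waiting model with two-state arcs

In the waiting model nothing needs to be remembered between visits. It is a finite Markov decision process, whose state is the current node together with the states of its outgoing arcs. The number of these states is exponential.

We use the following case of the results of Bertsekas and Tsitsiklis [2]. Suppose that all costs in a finite process are positive, and that some strategy reaches $t$ with probability 1 from every state. Then the optimal costs are the unique solution of the Bellman equations. They dominate every vector that satisfies those equations with "$\le$" in place of "$=$", and any strategy attaining the minima in the equations is optimal.

Suppose each chain has at most two states. Given labels $v_j$, call $l+v_j$ the *price* of an arc $(i,j)$ whose current length is $l$. Let $Z_i(v)$ be the least price at node $i$ under the initial distribution. Let $Y_i(v)$ be the least price one transition after all arcs at $i$ were high. Define $\theta_i(v)$ as the unique root of

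$$E\left[(\theta-Y_i(v))^+\right]=D.$$

This is the classical reservation price for independent offers [4]. It remains valid here, although successive offers are dependent.

**Lemma 6** *At node $i$ with fixed labels $v$, let $z$ be the least current price and let $\theta=\theta_i(v)$. Then $\min\{z,\theta\}$ satisfies the Bellman equation for the choice between departing and waiting.*

**Proof** Let $Z'$ be the least price after one transition, and write $Y=Y_i(v)$. An arc that can offer a price below $z$ must now be high. Hence $P[Z'\le y]=P[Y\le y]$ for all $y<z$. For $m\le z$ it follows that

$$E[\min\{Z',m\}]=m-E[(m-Y)^+].$$

If $z\ge\theta$, take $m=\theta$ to get $D+E[\min\{Z',\theta\}]=\theta$. If $z<\theta$, take $m=z$ to get $D+E[\min\{Z',\theta\}]\ge D+E[\min\{Z',z\}]\ge z$. □

**Theorem 3** *In the waiting model with at most two states per arc, the optimal expected lengths $v_i^*$ from all nodes can be computed in polynomial time. It is optimal to wait at $i$ until some price is at most $\theta_i(v^*)$, and then to take an arc of least price.*

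**Proof** Consider the following program in the variables $v_i$ and $\theta_i$:

$$
\begin{array}{rcll}
\max\ \sum_i v_i \\
v_t&=&0\\
\theta_i&\le& D+E[\min\{Y_i(v),\theta_i\}] & i\ne t\\
v_i&\le& E[\min\{Z_i(v),\theta_i\}] & i\ne t.
\end{array}
$$

The constraint on $\theta_i$ says that $\theta_i\le\theta_i(v)$. For feasible $v$, Lemma 6 shows that the numbers $\min\{z,\theta_i(v)\}$ satisfy the Bellman equations of the whole network with "$\le$". Hence $v\le v^*$. By Lemma 6 and uniqueness, $v^*$ is feasible together with $\theta_i=\theta_i(v^*)$. So the program yields $v^*$, and the stated strategy is optimal.

It remains to solve the program. In one of its expectations, list the possible prices and $\theta_i$ in some order, and select the first item on the list that is available. The expected selection is an affine function of the variables. By independence, its coefficients are computable in polynomial time. The expected minimum is the least of these functions, and sorting finds the minimizing order, as in [3, 15]. The program is thus a linear program with coefficients of polynomial size and a polynomial separation routine. The ellipsoid method solves such programs exactly in polynomial time [8, Chapter 6]. The roots $\theta_i(v^*)$ are then found by sorting as well. □

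Taking $D$ so large that waiting never pays gives the first row of Table 1. We have not used Procedure RECOURSE of [15], because as written in the December 2002 manuscript it can return a wrong value. Let arcs $(1,2)$ and $(1,t)$ have lengths 1 and 10, and let $(2,t)$ have length 0 or 100 with equal probability. The procedure commits node 1 to $(1,2)$ when $\hat u$ reaches 2 and never reconsiders. It returns 51, whereas the optimum is 10.

## 6 The waiting model with three-state arcs

A third state lets an arc carry information about its future while it is unattractive. We show that a single node with such arcs can evaluate an exponentially long computation. Notation introduced in this section is local to it.

Fix a deterministic one-tape machine running in exponential time, and an input. Write the computation as a table with rows $0,\ldots,J$ and cells $j\in\mathbb Z_J$, where $J$ is sufficiently large and has polynomially many bits. Each entry is a fixed function of the three entries above it. We may assume that the machine accepts if and only if cells $-1,0,1$ of row $J-1$ hold a fixed triple $\alpha^*$.

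Define a directed multigraph $\mathcal D$ with three kinds of vertices.

- $R_m$, for $0\le m\le2J$, has an arc to $R_{m-1}$ if $m>0$.
- $C_{h,j,a}$ is indexed by a row, a cell and a symbol. For $h=0$ it has a loop if the entry is $a$, and no outgoing arc otherwise. For $h>0$ it has an arc to $T_{h,j,\alpha}$ for each triple $\alpha$ that produces $a$.
- The *test vertex* $T_{h,j,\alpha}$, for $h>0$, has arcs to $C_{h-1,j-1,\alpha_1}$, $C_{h-1,j,\alpha_2}$ and $C_{h-1,j+1,\alpha_3}$, and two arcs to $R_{2h-2}$.

**Lemma 7** *Let $0<\beta\le1/2$ and $r=1/(1-\beta)$. Put $f(v)=-\beta(3+2r)$ at test vertices and $f(v)=1$ elsewhere. The equations*

$$\varphi(v)=\max\Bigl\{0,\ f(v)+\beta\sum_{\text{arcs }(v,v')}\varphi(v')\Bigr\} \tag{9}$$

*have a solution with $0\le\varphi\le2$, in which $\varphi(T_{J,0,\alpha^*})>0$ if and only if the machine accepts.*

**Proof** Let $\chi$ be 1 at a vertex whose symbol or triple agrees with the table, and 0 otherwise. Take

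$$\varphi(R_m)=r(1-\beta^{m+1}),\qquad \varphi(C_{h,j,a})=1+r\beta^{2h+1}\chi,\qquad \varphi(T_{h,j,\alpha})=r\beta^{2h}\chi .$$

At a test vertex with $k$ correct symbols, the second argument of the maximum is $r\beta^{2h}(k-2)$, as required. The other equations follow from $r=1+r\beta$ and the fact that exactly one triple is correct for each entry. □

We next encode the arcs of $\mathcal D$ as joint states of polynomially many chains, each with states lo, mid and hi. An arc is described by the binary names $u$ and $v$ of its tail and head, and one bit that distinguishes parallel arcs. Construct a polynomial-size circuit of negations and half adders that accepts exactly one description of each arc and nothing else. Let one wire $\xi_T$ tell whether $v$ is a test vertex. The input bits count as wires.

For each arc and each *phase* $p\in\{0,1\}$ there is one *legal* joint state, defined as follows. Every chain not mentioned is hi.

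- There is a *data chain* $(p',\xi,c)$ for each phase $p'$, wire $\xi$ and bit $c$. It is lo if $p'=p$ and $\xi$ has value $c$.
- There is a *message chain* $(p',k,c)$ for each phase $p'$, position $k$ in a vertex name, and bit $c$. It is lo if $p'=p$ and $v_k=c$. It is mid if $p'\ne p$ and $u_k\ne c$.
- There is a *guard chain* for each phase. The guard of phase $p$ is mid.

Legality is expressed by linear equations in the indicators of the events "chain $i$ is lo" and "chain $i$ is mid":

- For each wire, exactly one of its four data chains is lo, and all these chains have the same phase.
- The resulting wire values obey the gates, by $a+a'=1$ for a negation and $a+b=2c+c'$ for a half adder. The output is 1.
- Every other indicator equals 0 or the appropriate sum of lo-indicators of data chains.

Each indicator of a message or guard chain occurs in just one equation, and no equation contains two of them. Call lo the *blocking* state of a message chain, and mid the blocking state of a guard. Write the equations so that the indicators of these chains have coefficient $-1$ for the blocking state and $+1$ for the other.

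We merge the equations by unique factorization, as in reductions to SUBSET PRODUCT [7]. Give the $j$th equation the $j$th prime $\pi_j$, and let $m_{ji\sigma}$ be its coefficient for state $\sigma$ of chain $i$. Choose weights with

$$\frac{w_i(\sigma)}{w_i(\mathrm{hi})}=\prod_j\pi_j^{\,m_{ji\sigma}},\qquad \sigma\in\{\mathrm{lo},\mathrm{mid}\}.$$

Scale the weights of each chain so that blocking states have weight 1 and all other states have weight greater than 1. The choice of signs makes this possible.

For a joint state $x$, let $g(x)$ be $\prod_iw_i(x_i)$ divided by the common value of this product on legal states. On an illegal state, $g(x)$ is a fraction other than 1. Its numerator and denominator are at most some $M$ that can be computed in polynomial time.

Put $\eta=1+1/(8M)$, so that $\eta^4\le1+1/M$. Multiply the lo-weights of the two data chains $(\cdot,\xi_T,1)$ by $\eta$, keeping the divisor in $g$ fixed. This multiplies each $g(x)$ by $1$, $\eta$ or $\eta^2$. Now

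$$
\begin{array}{ll}
g(x)=\eta & \text{if } x \text{ is legal and its head is a test vertex,}\\
g(x)=1 & \text{if } x \text{ is any other legal state,}\\
\max\{g(x),1/g(x)\}\ge\eta^2 & \text{if } x \text{ is illegal.}
\end{array}\tag{10}
$$

From a state of weight $w$, chain $i$ moves to lo, mid and hi with probabilities

$$1-\gamma_iw,\qquad \gamma_i(w-1/w),\qquad \gamma_i/w, \tag{11}$$

where $0<\gamma_i<1/\max_\sigma w_i(\sigma)$ is still to be chosen. The only impossible transition is from a blocking state to mid. Say that a legal state $y$ *succeeds* a legal state $x$ if their phases differ and the tail of $y$ is the head of $x$.

**Lemma 8** *The $\gamma_i$ and a number $0<\beta\le1/2$ can be found in polynomial time so that the joint transition probability between legal states $x$ and $y$ is*

$$P(x,y)=\begin{cases}3\beta\,g(y)/g(x)&\text{if } y \text{ succeeds } x,\\ 0&\text{otherwise.}\end{cases}$$

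**Proof** If the phases agree, a guard would have to move from mid to mid. Suppose they differ, that $x$ has phase $p$ and head $v$, and that the tail of $y$ differs from $v$ in position $k$. Then message chain $(p,k,v_k)$ would have to move from lo to mid. In both cases $P(x,y)=0$.

Suppose $y$ succeeds $x$. A chain that is not hi in $y$ was hi in $x$, except that a message chain may move from mid to lo. By (11), the probabilities of moving to lo and to mid, divided by that of moving to hi, are

$$w/\gamma_i-w^2\qquad\text{and}\qquad w^2-1.$$

Let $e_i(\mathrm{lo})$ and $e_i(\mathrm{mid})$ be these ratios at $w=w_i(\mathrm{hi})$. For a message chain take $1/\gamma_i=w_i(\mathrm{mid})+w_i(\mathrm{hi})$. Then its first ratio is the same from mid as from hi. For the guards take any admissible $\gamma_i$. With $B(x)=\prod_i\gamma_i/w_i(x_i)$, we obtain

$$P(x,y)=B(x)\prod_{i:\,y_i\ne\mathrm{hi}}e_i(y_i)=\frac{g(y)}{g(x)}\,B(\mathrm{hi},\ldots,\mathrm{hi})\prod_{i:\,y_i\ne\mathrm{hi}}\frac{e_i(y_i)\,w_i(\mathrm{hi})}{w_i(y_i)}.$$

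We make the last product independent of $y$. A legal state has one lo data chain for each wire. Group the factor of each message chain with the data chain for the bit that it repeats. Group the factor of the guard with the data chain for the output wire. The product within a group is then determined by its data chain $i$, and it is a known positive multiple of $e_i(\mathrm{lo})$. By choice of $\gamma_i$, this ratio can be any rational above an explicit bound. So we can give all groups the same product, using numbers of polynomial size.

This gives the stated formula with a constant $\beta>0$. Since $P(x,y)\le1$, (10) gives $\beta\le\eta/3\le1/2$. □

**Theorem 4** *In the waiting model, it is EXPTIME-complete to decide whether the optimal expected length is less than a given rational. It is also EXPTIME-complete to decide whether departing at once is optimal in a given state. Hardness holds for parallel arcs from $s$ to $t$ with irreducible, aperiodic three-state chains and deterministic initial states.*

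**Proof** Both problems are in EXPTIME, since the Bellman equations can be solved as a linear program of exponential size.

For hardness, use one arc from $s$ to $t$ for each chain above. Give lo, mid and hi the lengths $\theta$, $\theta+\Delta_1$ and $\theta+\Delta_1+\Delta_2$, and let $\ell(x)$ be the least length in joint state $x$. By (11), the probability that no chain is lo after one transition from $x$ is $A_0g(x)$, and the probability that all are hi is $B_0/g(x)$, for known constants $A_0$ and $B_0$. Let $\psi(g)=g+1/g-2$, and set

$$\mu=\frac{1+\beta(3+2r)/\eta}{\psi(\eta)},\qquad \Delta_1=\frac{3\mu}{A_0},\qquad \Delta_2=\frac{3\mu}{B_0},$$

$$D=\Delta_1+\Delta_2+2,\qquad \theta=3D+6\mu+4.$$

Then

$$\sum_yP(x,y)\,\ell(y)=\theta+3\mu\bigl(\psi(g(x))+2\bigr). \tag{12}$$

Add one more arc, with states *cheap*, *normal* and *dear*, of lengths $1$, $\theta$ and $\theta+\Delta_1+\Delta_2$. From normal it moves to each state with probability $1/3$. From the other two it returns to normal. All chains are irreducible and aperiodic.

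Let $V(x)=\varphi(v)/g(x)$ if $x$ is legal with head $v$, and let $V(x)=0$ if $x$ is illegal. Thus $0\le V\le2$. We claim that the optimal cost is $1$, $\theta-V(x)$ or $\ell(x)$, according as the extra arc is cheap, normal or dear. It suffices to check the Bellman equations.

In the cheap state, departing costs $1<D$. In the dear state, waiting costs at least $D+\theta-2\ge\ell(x)$. In the normal state, departing costs $\theta$, and by (12) waiting costs

$$\theta-\Bigl(F(x)+\tfrac13\sum_yP(x,y)V(y)\Bigr),\qquad\text{where } F(x)=1-\mu\,\psi(g(x)).$$

So we need

$$V(x)=\max\Bigl\{0,\ F(x)+\tfrac13\sum_yP(x,y)V(y)\Bigr\}. \tag{13}$$

If $x$ is illegal, (10) gives $\psi(g(x))\ge\psi(\eta^2)\ge4\psi(\eta)$. Then $F(x)\le-3$, and both sides of (13) vanish. If $x$ is legal with head $v$, then $F(x)=f(v)/g(x)$ by (10) and the choice of $\mu$. The successors of $x$ correspond one-to-one to the arcs out of $v$. By Lemma 8, equation (13) is then (9) divided by $g(x)$. This proves the claim.

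Finally, start with the extra arc normal and with $x$ a legal state whose head is $T_{J,0,\alpha^*}$. By Lemma 7, the machine accepts if and only if the optimal cost is less than $\theta$. This holds if and only if departing at once is not optimal. Since EXPTIME is closed under complement, both problems are hard. □

By the time hierarchy theorem, no polynomial algorithm solves the three-state waiting model exactly. This answer to Provan's question needs no unproved complexity assumption.

Theorems 1, 2 and 4 concern exact optimality, and the differences in value that they exploit are extremely small. In the persistent model we have shown that the optimal values of two networks cannot be compared by an algorithm, but we do not know whether the value of one network can be compared with a rational number. It also remains open whether Theorem 1 holds for undirected networks, or when all random arcs have the same persistence.
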